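# Which bundle graphs are optimal for ordinal peer grading with perfect graders?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ordinal peer grading, each of $n$ students ranks a bundle of $k$ papers, and the partial rankings are merged. We consider perfect graders and a random placement of the papers. Borda is known to invert an $O(1/k)$ fraction of the pairs on bundle graphs of girth at least 6, while in a large class no scheme has error of smaller order than $1/k^2$. We determine which bundle graphs reach this limit. For $n\ge 64k^4$, the error can be made $O(1/k^2)$ at every node if and only if an explicit spectral quantity of the graph is bounded. The criterion loses no logarithmic factors, its constants do not depend on $n$, and one polynomial-time rule succeeds on all graphs that satisfy it. For vertex-transitive schemes, it also decides whether the overall fraction of inverted pairs can be $O(1/k^2)$. As an application, suppose that each bundle must be formed among $m$ consecutive submissions. In a large class, overall error $O(1/k^2)$ requires $m=\Omega(k^2\log k)$, and for primes $k\ge13$ explicit schemes achieve it with $m=O(k^2\log k)$.

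## 1 Introduction

An instructor who uses ordinal peer grading makes two decisions: how to divide copies of the papers into bundles, and how to merge the rankings that come back. Caragiannis, Krimpas and Voudouris [3] represent the first decision by a $k$-regular bipartite *bundle graph*. For perfect graders, they prove that Borda inverts an expected $O(1/\sqrt k)$ fraction of the pairs on every bundle graph, and an $O(1/k)$ fraction when the girth is at least 6. Their later work [4] shows that, with perfect graders, Borda is the best rule that judges a paper only by the positions it receives.

The leading question of [3] is how the papers should be distributed. The experiments there indicate that girth is not the answer. Random Serial Dictatorship appears to have error $O(1/k^2)$ on random bundle graphs, but it does poorly on a disconnected graph of girth 6. Choosing a random graph does not settle the matter either, since a course may be unable to use one. In a self-paced course, for example, a bundle can only contain papers submitted at about the same time. We therefore ask which bundle graphs allow the best possible accuracy.

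Related questions have been studied for pairwise comparisons. In parametric models such as Bradley–Terry, the error is controlled by the Laplacian spectrum [12] and by effective resistances [5]. These models vary smoothly with the qualities of the items, which fails for perfect graders. In noisy sorting with randomly sampled pairs, Mao, Weed and Rigollet [8] show that the optimal error is of the order of the inverse average degree. The closest work on fixed graphs is by Pananjady et al. [10]. With items placed at random on a graph with degrees $d_v$, they obtain error $O(\frac1n\sum_v d_v^{-1/2})$ and show that this is optimal for the worst graph with given degree statistics. All bundle graphs of girth at least 6 have the same degrees, so these bounds do not distinguish between them.

Our main result (Section 3) is a necessary and sufficient condition, for perfect graders and $n\ge64k^4$. We associate a number $\sigma(G)$ with each bundle graph and prove that error $O(1/k^2)$ is achievable at every node exactly when $\sigma(G)=O(1)$. For girth at least 6, the condition reads
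$$\max_v\ \sum_{j=1}^{k^4}\frac{P^{2j}(v,v)}{\sqrt j}=O(1/k^2),$$
where $P$ is the random walk that moves between papers sharing a bundle. Under this condition it suffices to output a uniformly random ranking consistent with all graders. When the condition fails, no rule achieves this accuracy.

In Section 4 we apply the criterion. For graphs of girth at least 6, connectivity is not enough, and expansion is sufficient but unnecessary. We also identify the threshold $k^2\log k$ for self-paced courses. Section 5 discusses what remains open.

Several ingredients come from earlier work. Refining estimates in stages with fresh samples appears in [8]. The exchangeability of the truth and a posterior sample is standard in Bayesian inference. Our lower bound is an argument of Mermin–Wagner type, as used for synchronization by Abbe et al. [1]. Moving clusters of almost tight constraints together is an idea of Richthammer [11], developed by Miłoś and Peled [9]. The main new step is Lemma 5, which turns a flow in the graph into an estimator whose variance is controlled by the energy of the flow.

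## 2 Problem statement, terminology and notation

An $(n,k)$-bundle graph $G$ has a set $U$ of $n$ nodes for the papers and $n$ further nodes for the bundles. Each bundle has $k\ge3$ papers and each paper is in $k$ bundles. As in [3], papers are placed on $U$ uniformly at random. Equivalently, the nodes have independent *qualities* $X_u$, uniform in $[0,1]$, and the ground truth is their order. Graders are *perfect*: they report the true order of their bundles. An aggregation rule, possibly randomized, sees $G$ and these reports and outputs a ranking of $U$.

Let $\mathrm{err}_u$ be the expected fraction of the $n-1$ pairs containing $u$ that the rule inverts. The *overall error* is the average of $\mathrm{err}_u$, which is the measure used in [3]. The *worst error* is $\max_u\mathrm{err}_u$. The latter matters when a student's node is determined by circumstances such as her submission time.

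The *uniform extension rule* outputs a uniformly random ranking among those consistent with all reports. It can be run in expected polynomial time by Huber's algorithm [7].

The *comparison graph* $H$ has node set $U$ and joins two nodes if they share a bundle. The reports carry exactly the information of which endpoint of each edge is better. Let $N(u)$ and $d_u$ be the neighbourhood and degree of $u$ in $H$. Put
$$d=k(k-1),\qquad d_{\min}=\min_u d_u,\qquad \alpha=d/d_{\min}.$$
We have $k-1\le d_u\le d$.

Let $\mu_u\in\mathbb R^U$ be the uniform distribution on $N(u)$. For $g\in\mathbb R^U$, write $\bar g(u)=\langle\mu_u,g\rangle$. Define a symmetric matrix $M$ by
$$\langle g,Mg\rangle=\frac1d\sum_{u}\sum_{w\in N(u)}(g(w)-\bar g(u))^2,$$
so that $(Mg)(w)=\frac1d\sum_{u\in N(w)}(g(w)-\bar g(u))$. Our spectral quantities are
$$\Lambda=(I+d^2M)^{1/2},\qquad \sigma_v=d^2\langle\mu_v,\Lambda^{-1}\mu_v\rangle,\qquad \sigma(G)=\max_v\sigma_v .$$

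If $G$ has girth at least 6, then $H$ is $d$-regular, $\alpha=1$ and $M=I-P^2$, where $P$ is the transition matrix of the simple random walk on $H$. In this case
$$\sigma_v=d\left[P^2\big((1+d^{-2})I-P^2\big)^{-1/2}\right]_{vv}=\Theta\Big(d\sum_{j=1}^{d^2}\frac{P^{2j}(v,v)}{\sqrt j}\Big).\tag{1}$$
Indeed, for $x\in[0,1]$, both $(1+d^{-2}-x)^{-1/2}$ and $\sum_{j\le d^2}x^{j-1}/\sqrt j$ have order $\min\{d,(1-x)^{-1/2}\}$.

Throughout, $\lesssim$, $\gtrsim$, $O$, $\Omega$ and $\Theta$ hide constants independent of $n$, $k$ and $G$. The letter $c$ denotes a positive absolute constant.

**Lemma 1.**

(i) We have $0\preceq M\preceq I$ and $\sigma_v\ge d/(2d_v)$.

(ii) For $s\ge0$, the matrix $e^{-s\Lambda}$ has nonnegative entries and row sums $e^{-s}$.

(iii) Every rule yields estimates $\hat X_u$ with $\mathbb E|\hat X_u-X_u|\le\mathrm{err}_u+n^{-1/2}$.

(iv) Every rule has $\mathrm{err}_u\ge\frac1{4(d_u+1)}-n^{-1/2}$.

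*Proof.* (i) Let $A$ and $D$ be the adjacency and degree matrices of $H$. Then
$$I-M=(I-D/d)+AD^{-1}A/d$$
is positive semidefinite and has nonnegative entries. Hence $\sigma_v\ge d^2\|\mu_v\|^2/\sqrt{1+d^2}$, and $\|\mu_v\|^2=1/d_v$.

(ii) Write $\Lambda=\sqrt{1+d^2}\,\big(I-\frac{d^2}{1+d^2}(I-M)\big)^{1/2}$. All nonconstant Taylor coefficients of $\sqrt{1-x}$ are negative. So the off-diagonal entries of $\Lambda$ are nonpositive, which makes $e^{-s\Lambda}$ nonnegative. The row sums follow from $\Lambda\mathbf 1=\mathbf 1$.

(iii) Let $\hat X_u$ be the fraction of the other nodes that the rule puts below $u$. In expectation, it is within $\mathrm{err}_u$ of the true fraction, and the true fraction is within $1/(2\sqrt{n-1})$ of $X_u$.

(iv) Reveal all qualities except $X_u$. Those of $N(u)$ cut $[0,1]$ into $d_u+1$ gaps, and the reports only identify the gap containing $X_u$. A gap of length $l$ has probability $l$ and forces expected absolute error at least $l/4$. Now use $\sum l^2\ge1/(d_u+1)$ and (iii). ∎

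## 3 Analysis of bundle graphs

**Theorem 2.** *Let $G$ be any $(n,k)$-bundle graph with $k\ge3$ and perfect graders.*

*(a) Suppose that $\rho>0$ satisfies*
$$\langle\mu_v,(\rho^2I+M)^{-1/2}\mu_v\rangle\le\rho\quad\text{for all }v.\tag{2}$$
*Then the uniform extension rule inverts each pair of nodes with probability $O(\rho)$. In particular, its worst error is $O(\min\{\sigma(G)/d,\ d_{\min}^{-1/2}\})$.*

*(b) For every rule and every node $v$,*
$$\frac1{d_v}\sum_{u\in N(v)}\mathrm{err}_u\ \ge\ c\,\alpha^{-5/2}\,\frac{\sqrt{\sigma_v}}d-\frac1{\sqrt n}.$$

The last assertion of (a) holds because both $\rho=2\sigma(G)/d\ge 1/d$ and $\rho=d_{\min}^{-1/2}$ satisfy (2). The second choice shows that the rule meets both guarantees of [3] for Borda. The first gives our characterization.

**Corollary 3.** *Consider any family of bundle graphs, in which $n$ and $k\ge3$ may vary subject to $n\ge64k^4$, and assume perfect graders. Every rule has error at least $1/(8k^2)$ at every node. Worst error $O(1/k^2)$ is achievable throughout the family if and only if $\sigma(G)$ is bounded on it. If the comparison graphs are vertex-transitive, the same equivalence holds for the overall error.*

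*Proof.* The first claim is Lemma 1(iv), and sufficiency is Theorem 2(a).

Suppose that a rule has worst error at most $K/k^2$, so that $K\ge1/8$. Lemma 1(iv) gives $\alpha\le16K$. Theorem 2(b) then gives $\sigma(G)=O(K^7)$. In the vertex-transitive case, $d_v$ and $\sigma_v$ do not depend on $v$. Averaging the two inequalities over all nodes gives the same conclusions from the overall error. ∎

The intuition behind Theorem 2 is as follows. The reports say what fraction of its neighbours a node beats. To convert this into a quality, we need the distribution of the neighbours' qualities. Borda treats that distribution as uniform. It can instead be calibrated against nodes further away, and $\sigma_v$ measures how well this can be done.

### 3.1 The upper bound

We may assume $\rho\le1$. Since $M\preceq I$, condition (2) implies
$$\rho\ge 1/(2d_v)\ge1/(2d)\quad\text{for all }v.\tag{3}$$

A *$p$-sample* is a set that contains each node independently with probability $p$, independently of the qualities. The *data on* a set $R$ consist of $R$ and the comparisons along the edges inside $R$. Define
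$$e(p)^2=\max_v\ \mathbb E\,\mathrm{Var}(X_v\mid\text{data on }R\cup\{v\}),$$
where $R$ is a $p$-sample. The function $e$ is nonincreasing and at most 1. We will bound $e(4p)$ in terms of $\sqrt{\rho\, e(p)}$ and iterate.

A *resample on $R$* is a vector $(Y_u)_{u\in R}$ drawn with fresh randomness from the conditional law of $(X_u)_{u\in R}$ given the data on $R$. Given these data, $X$ and $Y$ are exchangeable on $R$. Given $R$ alone, the $Y_u$ are independent and exactly uniform. Let $I_u$ be the closed interval with endpoints $X_u$ and $Y_u$.

**Lemma 4.** *Let $p\le1/4$, and take a resample on a $p'$-sample $R$ with $p'\ge p$. Given $u\in R$, we have $\mathbb E|I_u|\lesssim e(p)$. For $u\neq u'$, given $u,u'\in R$, we have*
$$\Pr[I_u\cap I_{u'}\ne\emptyset]\lesssim e(p),\qquad \mathbb E|I_u\cap I_{u'}|\lesssim e(p)^2 .$$

*Proof.* The first claim follows from $\mathbb E|I_u|^2\le2e(p)^2$.

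For the others, let $\hat X_u$ be the conditional mean of $X_u$ given the data on $R\setminus\{u'\}$, and put $r_u=|X_u-\hat X_u|$. Define $\hat X_{u'}$ and $r_{u'}$ symmetrically. A $p$-sample misses $u'$ with probability at least $3/4$, so $\mathbb E r_u^2\le\frac43e(p)^2$. The same holds for $r_{u'}$.

Let $r=\max\{r_u,r_{u'}\}$ and $r'=\max\{|Y_u-\hat X_u|,|Y_{u'}-\hat X_{u'}|\}$. By exchangeability, restricting to the event $r\ge r'$ loses a factor of at most 2. On this event both intervals have length at most $2r$, and they can meet only if $|X_u-X_{u'}|\le4r$.

The variable $X_{u'}$ is uniform and independent of $(X_u,r_u)$, and the same holds with the nodes exchanged. So, for $s\in\{0,1\}$,
$$\mathbb E\big[r^s\,\mathbb 1\{|X_u-X_{u'}|\le4r\}\big]\le8\,\mathbb E r_u^{s+1}+8\,\mathbb E r_{u'}^{s+1}\lesssim e(p)^{s+1}.\qquad∎$$

Fix $p\le1/4$ and put $\delta=\max\{\rho,e(p)\}$. Independently for each node, put it in a set $C$ with probability $p$, in a set $W$ with probability $p$, and otherwise in neither. Let $B$ be a $p$-sample independent of $(C,W)$, and put $R=B\cup C\cup W$. Take one resample on $C$ and a separate one on $W$, and denote both by $Y$. Given the sets, $(X_C,Y_C)$ and $(X_W,Y_W)$ are independent.

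Let $\mathcal F$ be generated by the three sets, the data on $R$ and the two resamples. We call $\mathcal F$-measurable variables *known*. The seminorm
$$\|Z\|_*=\|Z-\mathbb E[Z\mid\mathcal F]\|_2$$
is the $L^2$ distance from $Z$ to the known variables.

For $j\ge1$, put
$$\phi_j(t)=\sqrt2\sin(\pi jt),\qquad \Phi_j(t)=\frac{\sqrt2\cos(\pi jt)}{\pi j}.$$
For $\nu\in\mathbb R^U$, put
$$L_j(\nu)=\frac1p\sum_{w\in W}\nu(w)\Phi_j(X_w).$$

**Lemma 5.** *For every $g\in\mathbb R^U$ and $j\ge1$, we have $\|L_j(Mg)\|_*^2\lesssim p^{-6}\delta^2\langle g,Mg\rangle$.*

*Proof.* Drop the index $j$ and write $\mathcal E=\langle g,Mg\rangle$. For distinct $w,w'\in N(u)$, put
$$c_{uww'}=\frac{g(w)-g(w')}{d\,d_u}.$$
Call the triple $(u,w,w')$ *active* if $u\in C$ and $w,w'\in W$. This has probability $p^3$. Define
$$a_{uw}=p^{-3}\sum_{w'}c_{uww'}\mathbb 1\{(u,w,w')\text{ active}\},\qquad A_{uw}=\sum_{w'}|c_{uww'}|,\qquad b_w=\sum_ua_{uw}.$$
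Then $|a_{uw}|\le p^{-3}A_{uw}$ and $\mathbb E b=Mg$. Antisymmetry in $w,w'$ gives $\sum_wa_{uw}=0$ for every $u$. Since degrees are at most $d$, Cauchy–Schwarz gives
$$\sum_{u,w}A_{uw}^2\le\frac{2\mathcal E}d,\qquad \sum_w\Big(\sum_uA_{uw}\Big)^2\le2\mathcal E,\qquad\sum_u\Big(\sum_wA_{uw}\Big)^2\le2\mathcal E.\tag{4}$$

*Step 1: estimating $\sum_wb_w\Phi(X_w)$.* The variable
$$T=\sum_{u,w}a_{uw}\phi(Y_u)\big(\mathbb 1\{X_w\le X_u\}-\mathbb 1\{Y_w\le Y_u\}\big)+\sum_wb_w\Phi(Y_w)$$
is known, because $a_{uw}\ne0$ only for adjacent $u\in C$ and $w\in W$. Define
$$\xi_w=\sum_ua_{uw}\phi(Y_u)\big(\mathbb 1\{X_w\le X_u\}-\mathbb 1\{X_w\le Y_u\}\big),$$
$$\zeta_u(t)=\phi(t)\sum_wa_{uw}\big(\mathbb 1\{X_w\le t\}-\mathbb 1\{Y_w\le t\}\big).$$
Since $\Phi'=-\phi$, we have $\sum_u\int_0^1\zeta_u=\sum_wb_w(\Phi(X_w)-\Phi(Y_w))$. Therefore
$$T-\sum_wb_w\Phi(X_w)=\sum_{w\in W}\xi_w+\sum_{u\in C}\Big(\zeta_u(Y_u)-\int_0^1\zeta_u\Big).\tag{5}$$

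Condition on $C,W,X_C,Y_C$. The $\xi_w$ are then independent, and their means add up to
$$\sum_u\phi(Y_u)(X_u-Y_u)\sum_wa_{uw}=0.$$
The $u$-th term of $\xi_w$ vanishes unless $X_w\in I_u$. Lemma 4, (4) and (3) now give
$$\mathbb E\Big(\sum_w\xi_w\Big)^2\le\sum_w\mathbb E\xi_w^2\le2p^{-6}\sum_w\sum_{u,u'}A_{uw}A_{u'w}\,\mathbb E\big[\mathbb 1\{u,u'\in C\}\,|I_u\cap I_{u'}|\big]$$
$$\lesssim p^{-6}(\delta/d+\delta^2)\,\mathcal E\lesssim p^{-6}\delta^2\mathcal E .$$

For the second sum in (5), condition instead on $C,W,X_W,Y_W$. The $Y_u$ with $u\in C$ are independent and uniform, so the summands are independent and centred. The second moment of their sum is at most
$$\sum_u\mathbb E\int_0^1\zeta_u^2\le2p^{-6}\sum_u\sum_{w,w'}A_{uw}A_{uw'}\,\mathbb E\big[\mathbb 1\{w,w'\in W\}\,|I_w\cap I_{w'}|\big]\lesssim p^{-6}\delta^2\mathcal E.$$
Hence $\|\sum_wb_w\Phi(X_w)\|_*^2\lesssim p^{-6}\delta^2\mathcal E$.

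*Step 2: correcting for the sampling.* For every $w\in U$, let $\hat X_w$ be the conditional mean of $X_w$ given the data on $B\cup\{w\}$. Put $z_w=\Phi(X_w)-\Phi(\hat X_w)$. Then $\mathbb E z_w^2\le2\delta^2$, and the vector $z$ is independent of $(C,W)$.

The estimate $\hat X_w$ is known for $w\in W$, and $b$ is supported on $W$. So, up to a known variable, $L(Mg)-\sum_wb_w\Phi(X_w)$ equals
$$\sum_w\Big(\frac{\mathbb 1\{w\in W\}}p-1\Big)(Mg)(w)\,z_w-\sum_{u,w,w'}\Big(\frac{\mathbb 1\{(u,w,w')\text{ active}\}}{p^3}-1\Big)c_{uww'}\,z_w .$$
The first sum has second moment at most $2p^{-1}\delta^2\|Mg\|^2\le2p^{-1}\delta^2\mathcal E$, since $M^2\preceq M$. In the second sum, terms of disjoint triples are orthogonal. Its second moment is thus at most
$$2p^{-6}\delta^2\sum_{y\in U}\Big(\sum_{\text{triples containing }y}|c_{uww'}|\Big)^2\le2p^{-6}\delta^2\sum_y\Big(\sum_wA_{yw}+2\sum_uA_{uy}\Big)^2.$$
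By (4), this is $O(p^{-6}\delta^2\mathcal E)$. The triangle inequality completes the proof. ∎

We now use Lemma 5 to learn the quality distribution in a neighbourhood.

**Lemma 6.** *For $p\le1/4$, we have $e(4p)^2\lesssim p^{-6}\rho\,\max\{\rho,e(p)\}$.*

*Proof.* Fix $v$, write $\mu=\mu_v$, and define the nondecreasing functions
$$F(t)=\frac1p\sum_{w\in W}\mu(w)\mathbb 1\{X_w\le t\},\qquad\hat F(t)=\mathbb E[F(t)\mid\mathcal F].$$
Let $\Delta=|F-\hat F|$ on $[0,1]$ and $\Delta=0$ elsewhere. The $\phi_j$ form an orthonormal basis of $L^2[0,1]$, and $\int_0^1F\phi_j$ differs from $L_j(\mu)$ by a known variable. Hence
$$\mathbb E\int\Delta^2=\sum_{j\ge1}\|L_j(\mu)\|_*^2 .$$

For each $j$, let $g=(j^2\delta^2I+M)^{-1}\mu$, so that $\mu=Mg+j^2\delta^2g$. The function $\Phi_j$ has mean zero and variance $(\pi j)^{-2}$, which gives $\|L_j(j^2\delta^2g)\|_2^2\le p^{-1}j^2\delta^4\|g\|^2$. With Lemma 5,
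$$\|L_j(\mu)\|_*^2\lesssim p^{-6}\delta^2\big(\langle g,Mg\rangle+j^2\delta^2\|g\|^2\big)=p^{-6}\delta^2\langle\mu,(j^2\delta^2I+M)^{-1}\mu\rangle .$$
For $x\ge0$,
$$\sum_{j\ge1}\frac{\delta^2}{j^2\delta^2+x}\le\min\Big\{\frac{\pi^2}6,\frac{\pi\delta}{2\sqrt x}\Big\}\le\frac{3\delta}{\sqrt{\delta^2+x}} .$$
Apply this to the eigenvalues of $M$. Since $\delta\ge\rho$, condition (2) yields
$$\mathbb E\int\Delta^2\lesssim p^{-6}\delta\rho.\tag{6}$$

From now on, condition on $v\notin R$. This event has probability at least $1/4$, so (6) remains valid. The quality $x=X_v$ is now uniform and independent of $(F,\hat F)$. The comparisons between $v$ and $W$ reveal $F(x)$, and we estimate $x$ by
$$\hat x=\inf\{t\in[0,1]:\hat F(t)\ge F(x)\}.$$
The set is nonempty because $\hat F(1)=F(1)$. Put $h=|\hat x-x|$ and
$$r=\sup\{|s|:\ x+s\in[0,1],\ |F(x+s)-F(x)|<|s|/4\},$$
with $r=0$ if there is no such $s$.

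Suppose $h>2r$. If $\hat x>x$, then $\Delta(t)\ge F(x+h/2)-F(x)\ge h/8$ for $t\in[x+h/2,x+h)$. If $\hat x<x$, then likewise $\Delta(t)\ge h/8$ for $t\in(x-h,x-h/2]$. In all cases, therefore,
$$h\le2r+32\,\Delta^*(x),\qquad\text{where }\Delta^*(x)=\sup_{s>0}\frac1{2s}\int_{x-s}^{x+s}\Delta .$$
The Hardy–Littlewood maximal inequality states that $\int(\Delta^*)^2\lesssim\int\Delta^2$. By independence and (6), $\mathbb E\Delta^*(x)^2\lesssim p^{-6}\delta\rho$.

It remains to bound $r$. If $r>s$, then for some $i\ge0$ a subinterval of $[0,1]$ with endpoint $x$ and length $2^is$ has $F$-mass below half its length. The number of qualities of $N(v)\cap W$ in this interval is binomial with mean $pd_v2^is$. The Chernoff bound gives
$$\Pr[r>s]\le2\sum_{i\ge0}\exp(-pd_v2^is/8).$$
Hence $\mathbb E r^2\lesssim(pd_v)^{-2}\lesssim p^{-2}\rho^2$ by (3), and so $\mathbb E h^2\lesssim p^{-6}\delta\rho$.

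The estimate $\hat x$ uses only the data on $R\cup\{v\}$ and auxiliary randomness. Each node other than $v$ lies in $R$ independently with the same probability, which is at most $3p$. The lemma follows. ∎

*Proof of Theorem 2(a).* Put $y_i=\max\{1,e(4^{-i})/\rho\}$, so that $y_i\le1/\rho$. By Lemma 6, there is an absolute constant $K\ge1$ with
$$y_i\le\big(K\,4^{6(i+1)}\,y_{i+1}\big)^{1/2}\quad\text{for all }i\ge0.$$
Iterating and using $y_i^{2^{-i}}\to1$, we obtain
$$y_1\le\prod_{i\ge1}\big(K\,4^{6(i+1)}\big)^{2^{-i}}=O(1).$$
Thus $e(1/4)=O(\rho)$.

The uniform extension rule outputs the order of a resample on $U$. It can invert $u$ and $u'$ only if $I_u$ and $I_{u'}$ meet. By Lemma 4 with $p=1/4$ and $p'=1$, this has probability $O(\rho)$. ∎

### 3.2 The lower bound

We look for ways to move the qualities without changing any report. A *shift* is a function $f:U\times[0,1]\to[0,\infty)$ that is Lipschitz in its second argument $t$ and vanishes at $t=0$ and $t=1$. Writing $\dot f$ for the derivative in $t$, its *energy* is
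$$\mathcal D(f)=\int_0^1\Big(\sum_u\dot f(u,t)^2+d\sum_{\{u,w\}\in E(H)}(f(u,t)-f(w,t))^2\Big)dt .$$

**Lemma 7.** *Let $Z$ be a Lipschitz function of $(X_u)_{u\in U}$ that is nondecreasing in each coordinate. Let $\hat Z$ be any estimate computed from the reports. For every shift $f$ and $h>0$,*
$$\mathbb E\Big[\mathbb 1\{|Z-\hat Z|<h\}\sum_uf(u,X_u)\,\partial_uZ\Big]\lesssim h\sqrt{\mathcal D(f)} .$$

*Proof.* For $x\in[0,1]^U$ and real $r$, let $\mathcal C_r(u)$ be the component of $u$ in the subgraph of $H$ formed by the edges $\{y,z\}$ with $|x_y-x_z|\le r$. Put $r_0=1/(8d)$ and define a vector field by
$$V_u(x)=\frac1{r_0}\int_0^{r_0}\max_{y\in\mathcal C_r(u)}f(y,x_u)\,dr .$$
It has three immediate properties:

- $V_u\ge f(u,x_u)$.
- $V_u=0$ when $x_u\in\{0,1\}$.
- $V_u=V_w$ when $u,w$ are adjacent and $x_u=x_w$.

If each coordinate of $x$ changes by at most $\eta$, the new component at level $r$ lies between $\mathcal C_{r-2\eta}(u)$ and $\mathcal C_{r+2\eta}(u)$. The integrand is nondecreasing in $r$. It follows that $V$ is Lipschitz and that, almost everywhere,
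$$\|\nabla V_u\|_2\le\|\nabla V_u\|_1\le\max_{y\in\mathcal C_{r_0}(u)}|\dot f(y,x_u)|+\frac2{r_0}\max_{y\in\mathcal C_{r_0}(u)}\big(f(y,x_u)-f(u,x_u)\big).$$

Call a simple path $u=y_0,\dots,y_l$ in $H$ *tight* if consecutive qualities differ by at most $r_0$. Apply Cauchy–Schwarz with weights $2^{-i}$ along a tight path to the maximizer of the second term. All prefixes of that path are tight, so
$$\|\nabla V_u\|_2^2\lesssim\sum_{\text{tight paths from }u}\Big(\dot f(y_l,X_u)^2+d^2\,2^l\big(f(y_l,X_u)-f(y_{l-1},X_u)\big)^2\Big),$$
where the second term is omitted for $l=0$.

Given $X_u$, a fixed path of length $l$ is tight with probability at most $(4d)^{-l}$. At most $d^l$ paths of this length end in a given node, and at most $d^{l-1}$ end in a given directed edge. Summing over $u$ and over the resulting geometric series,
$$\sum_u\mathbb E\|\nabla V_u\|_2^2\lesssim\mathcal D(f).$$

Next, for $u\ne w$,
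$$\mathbb E[\partial_uV_u\,\partial_wV_w]=\mathbb E[\partial_wV_u\,\partial_uV_w].$$
To verify this, fix the other coordinates. Expand $V_u$ in the functions $\sin(\pi ix_u)\cos(\pi jx_w)$ and $V_w$ in the functions $\cos(\pi ix_u)\sin(\pi jx_w)$. The boundary values of $V$ allow termwise differentiation in $L^2$, and Parseval's identity gives the same sum for both sides. Consequently,
$$\mathbb E(\operatorname{div}V)^2=\sum_{u,w}\mathbb E[\partial_wV_u\,\partial_uV_w]\le\sum_u\mathbb E\|\nabla V_u\|_2^2\lesssim\mathcal D(f).\tag{7}$$

Fix the internal randomness of the estimate. The quality vectors that produce given reports form a convex polytope, on which $\hat Z$ is constant. Its facets lie in hyperplanes $x_u=0$, $x_u=1$, or $x_u=x_w$ with $u,w$ adjacent. The field $V$ is tangent to all of these.

Let $\psi$ be truncation to $[-h,h]$. Apply the divergence theorem to $\psi(Z-\hat Z)V$ on each polytope and add the results:
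$$\mathbb E\big[\mathbb 1\{|Z-\hat Z|<h\}\,\langle V,\nabla Z\rangle\big]=-\mathbb E\big[\psi(Z-\hat Z)\operatorname{div}V\big].$$
By (7), the right side is $O(h\sqrt{\mathcal D(f)})$. The lemma follows since $V_u\ge f(u,X_u)$ and $\partial_uZ\ge0$. ∎

**Lemma 8.** *Let $J\subseteq U$ be nonempty, let $\ell_u\in(0,1/4]$ for $u\in J$, and put $\beta=\sum_{u\in J}\ell_u$. Suppose that for every $t_0\in[1/4,3/4]$ there is a shift $f$ of energy at most $\mathcal D$ with $f(u,t)\ge\ell_u$ for all $u\in J$ and $t\in[t_0,t_0+\ell_u]$. Then any estimates computed from the reports satisfy*
$$\sum_{u\in J}\mathbb E|\hat X_u-X_u|\gtrsim\min\{1,\beta\}^2\,\frac{\beta}{\sqrt{\mathcal D}} .$$

*Proof.* Let $[\,\cdot\,]$ denote truncation to $[0,1]$. Fix $t_0$ and put
$$Z=\sum_{u\in J}\Big[\frac{X_u-t_0}{\ell_u}\Big],\qquad \hat Z=\sum_{u\in J}\Big[\frac{\hat X_u-t_0}{\ell_u}\Big].$$
The sum in Lemma 7 is at least the number $S$ of nodes $u\in J$ with $t_0<X_u<t_0+\ell_u$. We have $\mathbb ES=\beta$ and $\mathbb ES^2\le\beta+\beta^2$. The Paley–Zygmund inequality gives $\Pr[S\ge\beta/2]\ge2q$, where $q=\min\{1,\beta\}/16$. By Lemma 7,
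$$\frac\beta2\big(2q-\Pr[|Z-\hat Z|\ge h]\big)\lesssim h\sqrt{\mathcal D}.$$
For $h=cq\beta/\sqrt{\mathcal D}$ with $c$ small enough, this forces $\Pr[|Z-\hat Z|\ge h]\ge q$. So $\mathbb E|Z-\hat Z|\ge qh$.

Finally, integrate over $t_0\in[1/4,3/4]$ and use $\int_{\mathbb R}|Z-\hat Z|\,dt_0\le\sum_{u\in J}|\hat X_u-X_u|$. ∎

*Proof of Theorem 2(b).* Write $\mu=\mu_v$ and $\gamma=\langle\mu,\Lambda^{-1}\mu\rangle=\sigma_v/d^2$. For $s\ge0$, put
$$g_s=e^{-s\Lambda}\Lambda^{-1}\mu=\int_s^\infty e^{-r\Lambda}\mu\,dr .$$
By Lemma 1(ii), all entries of $g_s$ and of $-\dot g_s$ lie in $[0,1/d_v]$, and $g_0$ is positive on $N(v)$. Take $J=N(v)$ and $\ell_u=d_vg_0(u)/8$. Then $\beta=d_v^2\gamma/8\ge1/(16\alpha)$, by Lemma 1(i).

For $t_0\in[1/4,3/4]$, define
$$f(u,t)=d_v\max\{0,1-4s\}\,\big(g_s(u)+\bar g_s(u)\big),\qquad s=|t-t_0| .$$
If $s\le\ell_u$, then $s\le1/8$ and $g_s(u)\ge\frac78g_0(u)$. Hence $f(u,t)\ge\ell_u$.

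To bound the energy, note that $\|\bar g\|^2\le\alpha\|g\|^2$ for every $g$. Across an edge $\{u,w\}$, the vector $g+\bar g$ changes by
$$(g(u)-\bar g(w))-(g(w)-\bar g(u)).$$
The squares of these changes add up to at most $2d\langle g,Mg\rangle$. Therefore
$$\mathcal D(f)\lesssim\alpha d_v^2\int_0^\infty\big(\|\dot g_s\|^2+\|g_s\|^2+d^2\langle g_s,Mg_s\rangle\big)ds=2\alpha d_v^2\int_0^\infty\|e^{-s\Lambda}\mu\|^2ds=\alpha d_v^2\gamma .$$
Lemma 8 gives $\sum_{u\in N(v)}\mathbb E|\hat X_u-X_u|\gtrsim\alpha^{-5/2}d_v\sqrt\gamma$. Lemma 1(iii) completes the proof. ∎

## 4 Evaluation of particular grading schemes

Suppose first that $G$ has girth at least 6. Averaging Theorem 2(b) shows that every rule has overall error at least
$$\frac c{nd}\sum_v\sqrt{\sigma_v}-\frac1{\sqrt n}.$$
A node in a component of $H$ with $s$ nodes has $\sigma_v\ge d^2/s$, because $\Lambda$ fixes the indicator of that component. The girth-6 graphs in the experiments of [3] have components of size $d+1$. For large $n$, no rule improves on the order $1/k$ that Borda achieves on them.

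At the other extreme are expanders. The matrix $dP+kI$ is the Gram matrix of the papers' incidence vectors, so all eigenvalues of $P$ are at least $-1/2$. If the second largest is at most $1-\epsilon$, then (1) and $P^2(v,v)=1/d$ give
$$\sigma(G)\le d^2/n+\sqrt{2/\epsilon}.$$
So, for large $n$, every bundle graph of girth at least 6 with a constant spectral gap is optimal.

Self-paced courses fall between these cases. A bundle graph has *width* at most $m$ if its papers can be numbered $1,\dots,n$ so that numbers in the same bundle differ by at most $m$.

**Theorem 9.** *Assume perfect graders.*

*(a) Let $k\ge3$ and $d\le m\le n$. On every bundle graph of width at most $m$, every rule has overall error at least*
$$c\sqrt{\frac{\log k}{k^2m}}-\frac1{\sqrt n}.$$
*In particular, for $n\ge k^4$ and $k\to\infty$, overall error $O(1/k^2)$ requires width $\Omega(k^2\log k)$.*

*(b) Let $k\ge13$ be prime, let $n_2\ge1$, and let $n_1\ge\max\{k^2,n_2\}$. There is an explicit connected bundle graph with $n=k^2n_1n_2$, girth at least 6, width at most $3k^2n_2$, and*
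$$\sigma(G)\lesssim1+\frac{\log k}{n_2}.$$
*For $n_2=\lceil\log k\rceil$, its width is $O(k^2\log k)$ and the uniform extension rule has worst error $O(1/k^2)$.*

*Proof.* (a) Identify the nodes with their numbers. Let $J$ consist of $m$ consecutive nodes starting at $u_0$, and put $\ell_u=1/d$, so that $\beta=m/d\ge1$. Define
$$\tau(u,t)=\max\Big\{\frac1d,\ |t-t_0|,\ \frac{|u-u_0|}{md}\Big\},\qquad f(u,t)=\frac{\max\{0,-\ln(4\tau(u,t))\}}{d\ln(d/4)} .$$
Since $d\ge6$, this is a shift. It equals $1/d$ for $u\in J$ and $|t-t_0|\le1/d$.

The function $\tau$ is 1-Lipschitz in $t$ and changes by at most $1/d$ across an edge of $H$. Charging each edge to its endpoint with smaller $\tau$, we get
$$\mathcal D(f)\lesssim\frac1{d^2\log^2d}\sum_u\int_0^1\frac{\mathbb 1\{\tau<1/4\}}{\tau^2}\,dt .$$
For $s\ge1/d$, the pairs $(u,t)$ with $\tau\le s$ have total measure $O(s^2md)$. Each of the $O(\log d)$ dyadic ranges of $\tau$ thus contributes $O(md)$ to the sum. Hence $\mathcal D(f)\lesssim m/(d\log d)$.

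By Lemma 8, the average of $\mathbb E|\hat X_u-X_u|$ over $J$ is $\Omega(\sqrt{\log d/(md)})$. Disjoint sets $J$ cover at least half of the nodes, and Lemma 1(iii) gives the claim.

(b) Let $U=\mathbb F_k^2\times\mathbb Z_{n_1}\times\mathbb Z_{n_2}$. Split $\mathbb F_k$ into three parts of size at least $\lfloor k/3\rfloor$. Let $s(x)$ equal $(0,0)$, $(1,0)$ and $(0,1)$ on the respective parts. The bundles are the $n$ translates of
$$Q=\{(x,x^2,s(x)):x\in\mathbb F_k\}.$$
As in the construction of Erdős and Turán [6], the pair $(x-x',x^2-x'^2)$ determines distinct $x,x'$. So two papers share at most one bundle, and the girth is at least 6. Listing the nodes by their $\mathbb Z_{n_1}$ coordinate, in the order $0,1,-1,2,-2,\dots$, gives width at most $3k^2n_2$.

The graph $H$ is a Cayley graph. Each character $\chi$ of $U$ gives an eigenvalue $\lambda_\chi\ge-1/2$ of $P$, with
$$1-\lambda_\chi=\frac1{2d}\sum_{a,a'\in Q}|\chi(a)-\chi(a')|^2 .$$
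By (1) and symmetry,
$$\sigma(G)=\frac dn\sum_\chi\frac{\lambda_\chi^2}{\sqrt{1-\lambda_\chi^2+d^{-2}}}.$$

Suppose that $\chi$ is nontrivial on $\mathbb F_k^2$. On the first part of $Q$ its values are $k$-th roots of unity, each taken at most twice. For each $a$ in this part, at least $\lfloor k/3\rfloor-2(k/30+1)\ge k/20$ elements $a'$ have $\chi(a')$ at an angle exceeding $2\pi/60$ from $\chi(a)$. Hence $1-\lambda_\chi\gtrsim1$. Since $\frac dn\sum_\chi\lambda_\chi^2=1$, these characters contribute $O(1)$.

The other characters correspond to frequencies $\theta\in(-\pi,\pi]^2$ with $\theta_i\in\frac{2\pi}{n_i}\mathbb Z$. They take the values $1$, $e^{i\theta_1}$ and $e^{i\theta_2}$ on the three parts, so $1-\lambda_\chi\gtrsim|\theta|^2$. In particular, the eigenvalue 1 is simple and $H$ is connected. Their contribution is at most a constant times
$$\frac1{n_1n_2}\sum_\theta\min\{d,1/|\theta|\}.$$
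The terms with $\theta_2=0$ add up to $O(n_1\log d)$, since $n_1\ge d$. For fixed $\theta_2\ne0$, the terms add up to $O(n_1\log(2\pi/|\theta_2|))$, since $n_1\ge n_2$. Summing over these $\theta_2$ gives $O(n_1n_2)$. This proves the bound on $\sigma(G)$, and Theorem 2(a) gives the last claim. ∎

For $n_2=1$, the construction is connected and has girth at least 6. Nevertheless, by part (a), every rule has overall error $\Omega(\sqrt{\log k}/k^2)$ on it for large $k$. For $n_2=\lceil\log k\rceil$ it is optimal, although its spectral gap tends to zero as $n_1$ grows. A criterion that loses logarithmic factors could not separate these two schemes.

## 5 Discussion

For perfect graders and large classes, Corollary 3 identifies the bundle graphs that give every node the optimal order of accuracy. The quantity $\sigma(G)$ can be computed from one eigendecomposition before any paper is graded. We have not optimized the constants or run experiments, so the results concern orders of growth in $k$.

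Away from the optimal regime, our bounds do not always match. For the scheme with $n_2=1$, they place the optimal error between the orders $\sqrt{\log k}/k^2$ and $\log k/k^2$. For the overall error on graphs without symmetry, bounded $\sigma(G)$ is sufficient but not necessary, since a few poorly connected nodes hardly affect an average. A characterization for that measure on all graphs remains open.

Our lower bounds also hold for any noisy graders whose reports can be simulated from the perfect ones. The upper bound uses exact comparisons in Lemma 5, and we do not know whether the same criterion applies under Mallows noise or the noise model of Braverman and Mossel [2]. Finally, Random Serial Dictatorship outputs a consistent ranking but not a uniform one, so our analysis does not cover it.
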